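\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\ptdl}{\textsl{TLD-Lite}\xspace}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\dd}{\blacklozenge}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\src}{\mathsf{s}}
\newcommand{\snk}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Exact Odds for Two Diamonds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Probabilistic Queries in Temporal DL-Lite with
Non-Oscillating Distributions}
\institute{}
\maketitle

\begin{abstract}
In the temporal description logic \ptdl, an assertion can prescribe the
distribution of the time until a fact is first observed. We consider knowledge
bases with two such assertions, whose distributions are finite mixtures of
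geometric, integer-order negative binomial and Poisson distributions with
rational parameters. We prove that it is decidable whether some model satisfies
a given Boolean combination of linear inequalities between probabilities of
ground LTL queries. The tight bounds that the knowledge base entails on
probabilities and expected waiting times are computable in closed form. Such
closed forms exist for every non-oscillating pair of distributions with finite
moments.
\end{abstract}

\section{Introduction}

Temporal description logics (DLs) describe how a domain
evolves~\cite{LWZ,cookbook}, and probabilistic DLs attach degrees of belief to
statements about it~\cite{GJLS}. The logic \ptdl of Kovtunova and
Pe\~naloza~\cite{KP} joins the two. Its \emph{distribution eventuality}
$\dd_\delta$ says that the time until a fact is first observed has distribution
$\delta$.

For example, an insurer may know the distribution of the time until a machine
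first fails, and that of the time until its first inspection, while an ontology
restricts how these events interleave. How likely is it, at worst, that the
failure goes unnoticed for a week? The events need not be independent, so the
answer is an optimum over all admissible joint distributions. This is a linear
program with infinitely many variables and constraints. Approximating its value
cannot tell whether a threshold is met exactly.

Satisfiability and probabilistic inference have been studied for propositional
formulas with a single distribution eventuality~\cite{KPkr}. For \ptdl, an
\textsc{ExpSpace} satisfiability test is given in~\cite{KP} when all
distributions are geometric with the same parameter $p\ge\frac12$. Its proof is
written for two eventualities and is said to extend to more; we do not use it.
That paper closes with three problems: answering probabilistic queries, adding
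interval-valued probabilistic constraints, and computing expected times. Queries
over probabilistic temporal data have since been studied under a different
semantics~\cite{Koop}.

This paper solves all three problems for two eventualities and ground LTL
queries. The two distributions may differ. We ask that they have finite moments
and do not oscillate, in the sense that every linear combination of their shifts
eventually has constant sign. We show that the tight bounds entailed by a
knowledge base on a probability, or on an expected waiting time, are then finite
rational combinations of values and partial moments of the two distributions,
unless they are infinite. For mixtures of geometric, integer-order negative
binomial and Poisson distributions with rational parameters, these bounds are
computable. For the same distributions, satisfiability and entailment are
decidable in the presence of arbitrary Boolean combinations of linear
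inequalities between probabilities, in the style of~\cite{FHM}. The precise
statement is Theorem~\ref{th:main}.

The proof turns models into flows in an infinite periodic network, and shows that
the dual problem has an optimal solution that is eventually polynomial on residue
classes (Theorem~\ref{th:dual}). Related work on flows treats the average cost
per period~\cite{Orlin}, long finite horizons~\cite{SW}, or algorithms that
converge in the limit~\cite{RSE}. We borrow several classical ideas: ultimately
stationary policies~\cite{FS}, stationary solutions obtained from a
complementarity problem~\cite{DM}, Laurent expansions in an infinitesimal
discount~\cite{Kohl}, the criss-cross pivoting rule~\cite{FT}, and the comparison
of optima in a lattice~\cite{Topkis}. What connects them here is that decaying
flows and polynomial potentials obey the same sign rules. Pivoting therefore
works even though the two do not lie in a common ordered field.

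\section{Preliminaries}

We first describe the distributions, and then the logic and its queries.

\subsection{Probability Distributions}\label{sec:dist}

Throughout, $0\in\N$. A real sequence $s$ is \emph{rapid} if
$\sum_n n^j|s(n)|<\infty$ for all $j\in\N$. Its \emph{shifts} are the sequences
$n\mapsto s(n+j)$. It has an \emph{eventual sign} if it is eventually positive,
eventually zero, or eventually negative.

The \emph{basic numbers} of two distributions $\delta_1,\delta_2$ on $\N$ are the
values $\delta_i(n)$ and the partial moments
$\sum_{n\equiv r\ (\mathrm{mod}\ P)}n^j\delta_i(n)$. A \emph{closed form} is a
finite rational linear combination of basic numbers.

\begin{definition}
A finite family of rapid sequences is \emph{tame} if every finite real linear
combination of shifts of its members has an eventual sign. A tame pair of
distributions is \emph{effective} if
\begin{description}
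\item[(E1)] for every rational combination of shifts, one can compute a point
from which its sign is constant; and
\item[(E2)] one can compute the sign of every polynomial expression in basic
numbers with rational coefficients.
\end{description}
\end{definition}

A distribution is \emph{standard} if it is a finite mixture, with rational
weights, of possibly delayed copies of
\[
\binom{n+k-1}{n}p^k(1-p)^n
\qquad\text{and}\qquad
e^{-\lambda}\frac{\lambda^n}{n!},
\]
where $k\ge1$ is an integer and $p\in(0,1]$ and $\lambda>0$ are rational. The case
$k=1$ is the geometric distribution, and $p=1$ gives point masses.

\begin{lemma}\label{lem:standard}
Any two standard distributions form an effective tame pair.
\end{lemma}
\begin{proof}
Beyond a computable point, a combination of shifts is a finite sum
\[
\sum_{0<q<1} f_q(n)q^n+\sum_\lambda h_\lambda(n)e^{-\lambda}\lambda^n/n!
\]
with polynomials $f_q$ and rational functions $h_\lambda$. Unless all of these
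vanish, one term exceeds all others by an exponential factor. For a rational
combination, the point from which it determines the sign is computable. This
gives tameness and (E1).

The basic numbers of a negative binomial distribution are rational. For a
rational polynomial $f$, we have $\sum_n f(n)z^n/n!=\tilde f(z)e^z$ with a
computable rational polynomial $\tilde f$. Hence
\[
\sum_{n\equiv r\ (\mathrm{mod}\ P)}f(n)\frac{\lambda^n}{n!}
=\frac1P\sum_{\zeta^P=1}\zeta^{-r}\tilde f(\lambda\zeta)e^{\lambda\zeta}.
\]
So every expression in (E2) can be written as $\sum_i\beta_ie^{\alpha_i}$, with
algebraic $\beta_i$ and distinct algebraic $\alpha_i$. By the
Lindemann--Weierstrass theorem~\cite{Baker}, it is zero iff all $\beta_i$ are.
Otherwise, numerical approximation finds its sign.
\qed
\end{proof}

Rapid sequences given by real expressions in $\exp$, $\log$ and the field
operations also form tame families, since such expressions have an eventual
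sign~\cite{Hardy}. This covers the discretised Weibull and Gompertz
distributions, for which we do not claim effectiveness.

We need some algebra on \emph{germs}, that is, rapid sequences up to eventual
equality. Let $g$ be the delay operator, $(gs)(n)=s(n-1)$. For $j\ge1$, the
operator $g^j-1$ is invertible on germs, with
\begin{equation}\label{eq:tail}
\bigl((g^j-1)^{-1}s\bigr)(n)=\sum_{i\ge1}s(n+ij).
\end{equation}
Thus the germs form a module over the ring $\Lambda\subseteq\R(g)$ generated by
$\R$, $g^{\pm1}$ and all $(g^j-1)^{-1}$. Let $\Hm$ be the submodule generated by
a tame family. Each of its elements arises from a combination of shifts by
applying delays and operators~\eqref{eq:tail}, which preserve eventual signs. So
$\Hm$ is totally ordered by the eventual sign, and $g^j-1$ also preserves signs
on $\Hm$.

We order the field $\R(g)$ by making $\eps=g-1$ a positive infinitesimal. An
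element is \emph{simple} if it is $0$ or a finite product
$\pm g^i\prod_j(g^j-1)^{m_j}$ with integers $i,m_j$. By the above,
\begin{equation}\label{eq:sign}
\sgn(\alpha s)=\sgn(\alpha)\sgn(s)
\qquad\text{for simple $\alpha$ and $s\in\Hm$.}
\end{equation}

\subsection{Temporal DLs}

We recall the language of~\cite{KP}. A \emph{role} $R$ is a flexible or rigid
role name, or the inverse of one. \emph{Basic concepts} are $\bot$, concept names
$A$, and $\exists R$. \emph{Concepts} are built from them with the Boolean
connectives and the future operators $\nxt,\Diamond,\Box,\U$, the last three
being non-strict. An \emph{ontology} is a finite set of inclusions
$C\sqsubseteq C'$ between concepts and $R\sqsubseteq R'$ between roles.

A \emph{temporal interpretation} is a sequence, indexed by $\N$, of DL
interpretations that share their domain and agree on individual names and rigid
roles. Temporal operators are evaluated for each domain element as in LTL.
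Inclusions must hold at all times. An \emph{ordinary assertion} has the form
$\nxt^n\theta$ or $\nxt^n\neg\theta$, where $\theta$ is $A(a)$ or $R(a,a')$ for
individual names $a,a'$.

\subsection{Distribution Eventualities and Queries}

A knowledge base (KB) $\K$ \emph{with two eventualities} consists of an ontology,
finitely many ordinary assertions, and two assertions
$\nxt^{n_i}\dd_{\delta_i}\theta_i$, $i=1,2$. A KB with fewer can be padded using
fresh concept names. In a temporal interpretation, let $T_i$ be the least $k$ such
that $\theta_i$ holds at time $n_i+k$, or $\infty$ if there is none.

A \emph{model} of $\K$ is a probability measure on a set of temporal
interpretations that satisfy the ontology and the ordinary assertions, such that
$T_i$ has distribution $\delta_i$ for $i=1,2$. The truth of a ground atom at a
given time is assumed to be measurable. A \emph{world} of $\K$ is an
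interpretation that satisfies the ontology and the ordinary assertions and has
finite $T_1,T_2$.

A \emph{query} is an LTL formula over the \emph{ground atoms} $A(a)$,
$\exists R(a)$ and $R(a,a')$. We write $\Pr[\varphi]$ for the probability that
$\varphi$ holds at time $0$, and $T_\varphi\in\N\cup\{\infty\}$ for the first time
at which it holds. A \emph{constraint} is a Boolean combination of inequalities
$\sum_j\alpha_j\Pr[\varphi_j]\ge\alpha$ with rational coefficients. Constraints
express, in particular, intervals for probabilities and conditional
probabilities. As they are closed under negation, entailment reduces to
unsatisfiability.

The probabilities allowed by a KB cannot in general be described by a finite
linear program.

\begin{example}
Let $\delta(n)=2^{-n-1}$. Take the assertions $C(a)$, $\dd_\delta A(a)$,
$\dd_\delta B(a)$ and the inclusion
\[
C\sqsubseteq A\sqcup\bigl((\neg A\sqcap\neg B)\U(B\sqcap(A\sqcup\nxt A))\bigr).
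\]
It says that $T_1=0$ or $T_2\in\{T_1-1,T_1\}$. For $n\ge1$, put
$y_n=\Pr[T_1=n,T_2=n-1]$. The marginals force
$\Pr[T_1=0,T_2=n]=y_n-y_{n+1}$, and the possible sequences are exactly the
non-increasing ones with $0\le y_n\le2^{-n-1}$. Hence
$\alpha=\Pr[T_1<T_2]=y_1$ and $\beta=\Pr[T_2<T_1]=\sum_ny_n$ range over
\[
0\le\alpha\le\tfrac14,\qquad
\alpha\le\beta\le\sum_{n\ge1}\min(\alpha,2^{-n-1}).
\]
This region has infinitely many corners and a vertical tangent at the origin.
\end{example}

\section{Deciding Probabilistic Constraints}

From now on, $(\delta_1,\delta_2)$ is a tame pair.

\subsection{Transport Networks}

Encode $(k_1,\dots,k_d)\in\N^d$ by the word of length $1+\max_ik_i$ whose letter
at position $n$ is $\{i\mid k_i=n\}$. A relation is \emph{regular} if the
encodings of its tuples form a regular language. Regular relations include $<$
and are effectively closed under first-order definitions. The next lemma is
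proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:regular}
For every query $\varphi$, the following relations are effectively regular: the
set of pairs $(T_1,T_2)$ of worlds satisfying $\varphi$, and the set of triples
$(T_1,T_2,T_\varphi)$ of worlds with $T_\varphi<\infty$.
\end{lemma}

Consider finitely many regular relations $S_\ell\subseteq\N^2$, each with two real
polynomials $f_\ell,h_\ell$. A \emph{plan} is a distribution on the triples
$(\ell,k_1,k_2)$ with $(k_1,k_2)\in S_\ell$, under which $k_i$ has distribution
$\delta_i$. Plans are a labelled version of the matrices of~\cite{KP}. The
\emph{cost} of a plan is the expectation of $f_\ell(k_1)+h_\ell(k_2)$. Since the
marginals are fixed and rapid, the plans form a compact convex set under
pointwise convergence, and the cost is continuous on it. We speak of
\emph{rational costs} if all $f_\ell,h_\ell$ have rational coefficients.

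We turn plans into flows in a graph with vertex set $V\times\N$, where $V$ is
finite. The set $V\times\{n\}$ is \emph{layer} $n$. For each $\ell$, fix a
deterministic automaton for $S_\ell$. Write $q\cdot X$ for its transitions, and
$q_n$ for its state after reading $n$ letters $\emptyset$. The set $V$ contains
$\src$, $\snk$ and, separately for each $\ell$, an element $d_\ell$ and two copies
$q^+,q^-$ of each state. The arcs for $\ell$ are:
\begin{itemize}
\item $(\src,n)\to(d_\ell,n)\to(\snk,n)$, if $q_n\cdot\{1,2\}$ is accepting;
\item $(\src,n)\to((q_n\cdot\{1\})^+,n)$ and
$(q^+,n)\to((q\cdot\emptyset)^+,n+1)$;
\item $(q^+,n)\to(\snk,n+1)$, if $q\cdot\{2\}$ is accepting;
\item $((q_n\cdot\{2\})^-,n)\to(\snk,n)$ and
$((q\cdot\emptyset)^-,n+1)\to(q^-,n)$;
\item $(\src,n+1)\to(q^-,n)$, if $q\cdot\{1\}$ is accepting.
\end{itemize}
The cost $c$ of such an arc is $f_\ell(n)$ if it leaves $(\src,n)$, is
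$h_\ell(n)$ if it enters $(\snk,n)$, and is $0$ otherwise. The graph is acyclic.
Its paths from $(\src,k_1)$ to $(\snk,k_2)$ correspond bijectively to the triples
$(\ell,k_1,k_2)$ with $(k_1,k_2)\in S_\ell$, and have the same costs. The
\emph{supplies} are $b(\src,n)=\delta_1(n)$, $b(\snk,n)=-\delta_2(n)$, and $0$
elsewhere. We write $b_v$ for the sequence $b(v,\cdot)$, and $b(U)$ for the total
supply of a vertex set $U$.

An arc $(u,n)\to(v,n+\tau)$ has \emph{type} $(u,v,\tau)$ and \emph{time} $n$. A
\emph{network} is a spanning subgraph in which the times of the arcs of each type
form an ultimately periodic set. The whole graph is a network, because $q_n$ is
ultimately periodic. A \emph{flow} is a non-negative summable function $x$ on the
arcs such that outflow minus inflow equals $b$ at every vertex. By summability,
for every vertex set $U$,
\begin{equation}\label{eq:cut}
b(U)=x(\text{arcs leaving }U)-x(\text{arcs entering }U).
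\end{equation}

\begin{lemma}\label{lem:flow}
The flows of a network are exactly the functions obtained by routing a plan that
uses only paths of this network. Routing preserves the cost. Every flow is rapid
along each type, and if there is a flow, then there is one of minimum cost.
\end{lemma}
\begin{proof}
A plan sends at most $\sum_{k\ge n}(\delta_1(k)+\delta_2(k))$ through an arc of
time $n$, so it gives a rapid flow.

Given a flow $x$, start a random walk at $(\src,k)$ with probability
$\delta_1(k)$, and choose outgoing arcs in proportion to $x$. By induction on the
number of steps, the expected numbers $x'$ of traversals satisfy $x'\le x$. So the
walk has finite expected length. It ends in $(\snk,k)$ with probability at most
$\delta_2(k)$, and therefore exactly $\delta_2(k)$. This defines a plan with flow
$x'$. If $x-x'$ were positive on an arc, let $U$ be the set reachable from its
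head. The arc enters $U$ by acyclicity, and no arc leaves $U$,
so~\eqref{eq:cut} could not hold for both flows. Hence $x=x'$. The last claim
follows by compactness.
\qed
\end{proof}

We may merge every $P$ consecutive layers into one, replacing $V$ by
$V\times\{0,\dots,P-1\}$. Arcs still join equal or adjacent layers. The family
$(b_v)_v$ remains tame, and keeps (E1), since a combination of its shifts is a
subsequence of a combination of the old shifts. For suitable $P$ the network
becomes \emph{stationary}: from some layer on, each type is either always or never
present, and its cost is a polynomial in time. Below, $\Hm$ is the module
generated by the current supplies $b_v$.

\subsection{Optimal Walks}

Let $\Gamma$ be a finite directed graph whose nodes are vectors $X\in\R^V$, and
in which every node has a successor. Put $\rho_X=\sum_vX_vb_v$. The \emph{gain}
of an infinite walk $X_0,X_1,\dots$ started at time $n$ is
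$\sum_i\rho_{X_i}(n+i)$.

\begin{lemma}\label{lem:walk}
There are $n_0$ and a spanning subgraph $\Gamma^*$, in which every node has a
successor, such that for all $X$ and $n\ge n_0$, the walks of maximum gain from
$X$ at time $n$ are exactly the walks of $\Gamma^*$ from $X$. If the pair is
effective and the nodes are rational, then $n_0$, $\Gamma^*$ and closed forms for
these gains are computable.
\end{lemma}
\begin{proof}
For a map $\sigma$ choosing a successor of each node, let
$W^\sigma_X(n)=\sum_i\rho_{\sigma^iX}(n+i)$. The sequence $\sigma^iX$ is ultimately
periodic, so $W^\sigma_X\in\Hm$. Choose $\sigma$ maximising $\sum_XW^\sigma_X$ in
the order of $\Hm$.

Suppose that $W^\sigma_Y>W^\sigma_{\sigma X}$ for a successor $Y$ of some $X$. Let
$\sigma'$ send $X$ to $Y$ and agree with $\sigma$ elsewhere. For large $n$ and all
$X'$,
\[
W^\sigma_{X'}(n)\le\rho_{X'}(n)+W^\sigma_{\sigma'X'}(n+1),
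\]
strictly for $X'=X$. Iterating, and using $W^\sigma(n)\to0$, gives
$W^\sigma\le W^{\sigma'}$, strictly at $X$. This contradicts the choice of
$\sigma$.

Take $n_0$ beyond which all differences $W^\sigma_Y-W^\sigma_{Y'}$ have constant
sign. Let $\Gamma^*$ consist of the edges $X\to Y$ with
$W^\sigma_Y=W^\sigma_{\sigma X}$ in $\Hm$. The gain of a walk started at
$n\ge n_0$ telescopes to
\[
W^\sigma_{X_0}(n)-\sum_{i\ge0}
\bigl(W^\sigma_{\sigma X_i}-W^\sigma_{X_{i+1}}\bigr)(n+i+1).
\]
Each summand is non-negative, and is zero exactly on the edges of $\Gamma^*$.

For effectiveness, let $W$ be a rational combination of the sequences
$W^\sigma_X$, and $L$ a common multiple of the cycle lengths involved. Then
$W(n)-W(n+L)$ is a rational combination of shifts. Once its sign is constant, $W$
has that same sign. The values of $W$ are closed forms. So (E1) and (E2) allow all
the comparisons above.
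\qed
\end{proof}

An arc of a network is \emph{usable} if some flow is positive on it. A vertex set
is \emph{closed} if no arc leaves it. The \emph{residual graph} of a flow $x$
contains all arcs of the network, and also the reverse, with negated cost, of each
arc on which $x>0$. A small amount can be pushed around any simple residual cycle,
giving another flow.

\begin{lemma}\label{lem:usable}
The usable arcs of a network form a network, and each of them lies on a residual
cycle of every flow. For an effective pair, one can decide whether a network has a
flow, and compute its usable arcs.
\end{lemma}
\begin{proof}
A flow exists iff $b(U)\le0$ for all closed $U$. Necessity follows
from~\eqref{eq:cut}. For sufficiency we use Strassen's theorem~\cite{Strassen}: a
relation $S\subseteq\N^2$ supports a joint distribution with marginals
$\delta_1,\delta_2$ iff $\delta_1(X)\le\delta_2(S(X))$ for all $X\subseteq\N$. Let
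$S$ be reachability from $\src$-vertices to $\snk$-vertices. The set reachable
from $\{\src\}\times X$ is closed and has supply $\delta_1(X)-\delta_2(S(X))$, as
required.

Let $x$ be a flow. An arc that enters a closed set of supply $0$ is not usable,
by~\eqref{eq:cut}. An arc on a residual cycle is usable. Every arc is of one of
these two kinds. Indeed, the set reachable from its head in the residual graph is
closed and receives no flow, so its supply is $0$. Either this set contains the
tail, or the arc enters it.

It remains to describe the closed sets of maximum supply; this maximum is $0$ when
a flow exists. Make the network stationary. From some layer on, the indicator
vectors of the layers of a closed set are the infinite walks in a fixed graph on
$\{0,1\}^V$, and supply is gain. Discard nodes with no infinite walk and apply
Lemma~\ref{lem:walk}, with $n_0$ beyond that layer. The maximisers consist of one
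of finitely many best initial parts on the layers up to $n_0$, followed by any
walk of $\Gamma^*$. The set of nodes that they visit in layer $n+1$ is a fixed
function of the set for layer $n\ge n_0$. Hence the arcs entering a maximiser form
an ultimately periodic set. For an effective pair, the maximum and all these
objects are computable.
\qed
\end{proof}

\subsection{Stationary Solutions}

The \emph{slack} of a function $\pi\colon V\times\N\to\R$ on an arc $w\to w'$ is
$c(w,w')-\pi(w)+\pi(w')$. The arc is \emph{tight} if its slack is $0$. A
\emph{potential} is a polynomially bounded $\pi$ with non-negative slack on all
usable arcs. For every flow $x$ and potential $\pi$,
\begin{equation}\label{eq:weak}
c\cdot x=b\cdot\pi+\sum_{w\to w'}x(w,w')\bigl(c(w,w')-\pi(w)+\pi(w')\bigr)
\ \ge\ b\cdot\pi,
\end{equation}
where all sums converge absolutely. A potential is \emph{optimal} if $b\cdot\pi$
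is the minimum cost. In that case the flows of minimum cost are exactly those that
use only tight arcs.

We first solve the optimality conditions far from time $0$, ignoring the initial
layers.

\begin{lemma}\label{lem:stationary}
Consider a stationary network that has a flow and whose costs are eventually
non-negative. There are a summable function $x^*$ on the arcs and a function
$\pi^*$, with each $\pi^*(v,\cdot)$ a polynomial, such that from some layer on:
$x^*\ge0$; outflow minus inflow of $x^*$ equals $b$; the slack of $\pi^*$ is
non-negative; and $x^*$ vanishes on arcs of positive slack. For rational costs,
$\pi^*$ has rational coefficients.
\end{lemma}
\begin{proof}
Let $E$ be the set of types that are eventually present, ordered arbitrarily. Let
$M$ be the $V\times E$ matrix whose column for $(u,v,\tau)$ is
$\mathbf 1_u-g^\tau\mathbf 1_v$. The germ $\bar x$ of a flow satisfies
$M\bar x=b$, although its entries need not lie in $\Hm$. Write the cost polynomial
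of type $e$ as $\sum_j\alpha_j\binom nj$, and put
$\hat c_e=\sum_j\alpha_j\eps^{-j}$. Then $\hat c_e\ge0$ in $\R(g)$.

\smallskip\noindent\emph{Bases.}
All minors of $M$ are simple. To see this, expand along rows and columns with at
most one non-zero entry for as long as possible. What remains has exactly two
non-zero entries in each row and column, so it splits into cycles. The determinant
of a cycle is a sum of two signed powers of $g$ and vanishes at $g=1$. It thus has
the form $\pm(g^i-g^j)$.

Keep a maximal independent set of rows. By Cramer's rule, the other rows are
$\Lambda$-combinations of these. As $b=M\bar x$, their equations are redundant, so
we may assume that $M$ has full row rank. For a column basis $B\subseteq E$, the
entries of $M_B^{-1}$ and of the \emph{tableau} $M_B^{-1}M$ are simple. The basis
determines $x\in\Hm^E$ and $r\in\R(g)^E$ by
\[
x_B=M_B^{-1}b,\qquad x_{E\setminus B}=0,\qquad r=\hat c-\hat c_BM_B^{-1}M.
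\]
Note that $r_B=0$. We want a basis with $x\ge0$ and $r\ge0$.

\smallskip\noindent\emph{Sign orthogonality.}
Let $y$ be in the row space of $M$ over $\R(g)$, and let $z\in\Hm^E$ satisfy
$Mz=0$. We claim that
\begin{equation}\label{eq:orth}
\text{if $\sgn(y_j)\sgn(z_j)\ge0$ for all $j$, then all these products are $0$.}
\end{equation}
Suppose that the product at $e$ is positive, and take such a $y$ of minimal
support. The row-space vectors supported within the support of $y$ form a line.
Otherwise some non-zero one vanishes at $e$, and adding a suitable multiple of it
to $y$ cancels an entry without reversing any sign. So the columns outside the
support have rank one less than $M$. A basis of them, together with $e$, is a basis
$B$, and $y$ is a multiple of row $e$ of its tableau. After positive scaling, $y$
has simple entries and $y\cdot z=\pm(M_B^{-1}Mz)_e=0$. But $y\cdot z>0$
by~\eqref{eq:sign}. This proves~\eqref{eq:orth}.

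\smallskip\noindent\emph{Pivoting.}
We follow the least-index criss-cross rule of Terlaky and Wang (see~\cite{FT}).
Call $e$ \emph{bad} if $x_e<0$ or $r_e<0$. Given a basis, let $e$ be its least bad
index.
\begin{enumerate}
\item If $x_e<0$, let $y$ be row $e$ of the tableau. Then $y\cdot x'=x_e$ for every
vector $x'$ of germs with $Mx'=b$. Some entry of $y$ is negative. Otherwise,
multiply $y\cdot\bar x=x_e$ by enough factors $(g^j-1)^{-1}$ to remove all positive
powers of $g^j-1$ from $y$. By~\eqref{eq:tail}, the left side becomes eventually
non-negative, while the right side stays negative.
\item If $r_e<0$, let $z\in\R(g)^E$ be the vector supported in $B\cup\{e\}$ with
$z_e=1$ and $Mz=0$. Then $\hat c\cdot z=r_e<0$, so some entry of $z$ is negative.
\end{enumerate}
Let $f$ be the least index of a negative entry of $y$ or $z$, respectively. Exactly
one of $e,f$ is in $B$, and exchanging them gives a new basis.

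Suppose that this process cycles. Let $m$ be the largest index exchanged during the
cycle. Consider a step where $m$ leaves a basis $B$, and a step where it enters a
basis $B'$. We mark the objects of the second step by primes. Put $\xi=x$ if $m=e$,
and $\xi=z$ if $m=f$. Put $\eta=r'$ if $m=e'$, and $\eta=y'$ if $m=f'$.

Both $\xi$ and $\eta$ are non-negative below $m$ and negative at $m$. Above $m$,
the two bases agree, $\xi$ vanishes outside $B$, and $\eta$ vanishes on $B'$. In
three of the four cases, $\eta\cdot\xi$ is defined in $\Hm$ or in $\R(g)$, and is
therefore positive. This contradicts
\[
y'\cdot x=x'_{e'}<0,\qquad y'\cdot z=0,\qquad r'\cdot z=\hat c\cdot z<0.
\]
In the last case, $m$ is the least bad index of both bases. Consider $r'-r$, which
is in the row space, and $x-x'$, which satisfies $M(x-x')=0$. At an index in both
bases or in neither, one of the two vectors vanishes. At an index below $m$ that is
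in only one basis, their signs are not opposite. At $m$, both are negative. This
contradicts~\eqref{eq:orth}. So the process stops at a basis with $x\ge0$ and
$r\ge0$.

\smallskip\noindent\emph{Back to sequences.}
Expand elements of $\R(g)$ as Laurent series in $\eps$, and define
\[
\Phi\Bigl(\sum_j\alpha_j\eps^{-j}\Bigr)(n)=\sum_{j\ge0}\alpha_j\binom nj.
\]
Pascal's rule gives $\Phi(gh)(n)=\Phi(h)(n+1)$. If $h\ge0$, then the polynomial
$\Phi(h)$ is eventually non-negative. Let $x^*$ represent the germ $x$. Let
$\pi^*=\Phi(\hat c_BM_B^{-1})$, extended by $0$ on the discarded rows. Its slack on
type $e$ is eventually $\Phi(r_e)$. Since $x_e=0$ or $r_e=0$ for each $e$, all
claims follow.
\qed
\end{proof}

The function $x^*$ need not extend to a flow. Nevertheless, it keeps an optimal
potential within bounded distance of $\pi^*$.

\begin{lemma}\label{lem:bounded}
In Lemma~\ref{lem:stationary}, suppose that all arcs are usable. Then
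$\pi^*+\tilde D$ is an optimal potential for some bounded $\tilde D$. For rational
costs, $\tilde D$ can be chosen with finitely many values, all rational.
\end{lemma}
\begin{proof}
Let $x$ be a flow of minimum cost. Its residual graph has no negative cycle. By
Lemma~\ref{lem:usable}, each connected component of that graph is strongly
connected. Choose a root in each component, and let $\pi(w)$ be the infimum of the
costs of residual paths from $w$ to its root. This is finite, since a fixed return
path bounds it from below. Put $D=\pi-\pi^*$, and let $r$ now denote the slack of
$\pi^*$. On every arc,
\begin{equation}\label{eq:D}
D(w)-D(w')\le r(w,w'),\qquad\text{with equality if }x(w,w')>0.
\end{equation}
Choose $N$ such that the conclusions of Lemma~\ref{lem:stationary} hold from layer
$N$ on, and an integer $K$ bounding $|D|$ on the layers up to $N$.

For $t\ge K$, the set $U=\{D>t\}$ lies beyond layer $N$. Consider the arcs incident
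to $U$. Those with $x>0$ have $D(w)\ge D(w')$, so they do not enter $U$. Those with
$x^*>0$ have $r=0$ and $D(w)\le D(w')$, so they do not leave $U$. Hence
\[
0\le x(\text{arcs leaving }U)=b(U)=-x^*(\text{arcs entering }U)\le0.
\]
So no arc with $x>0$ crosses the boundary of $U$. Symmetrically, none crosses the
boundary of $\{D<-t\}$. On an arc with $x>0$, the two values of $D$ are therefore
equal, or both lie in $[-K,K]$.

Let $\tilde D=\max(-K,\min(D,K))$. It satisfies the equalities in~\eqref{eq:D}. It
also satisfies the inequalities, because nothing changes up to layer $N$ and
$r\ge0$ afterwards. By~\eqref{eq:weak}, $\pi^*+\tilde D$ is optimal. For rational
costs, the values of $c$ and $\pi^*$ have a common denominator, and so do those of
$\pi$ and $\tilde D$.
\qed
\end{proof}

\subsection{Periodic Potentials}

We now make the bounded correction periodic. This is easy for rational costs. To
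handle constraints, we also need irrational ones.

Fix a set $E_0$ of types with real constants $r_e\ge0$. Call
$D\colon V\times\N\to\R$ \emph{$K$-admissible} if
\[
-K\le D\le K
\quad\text{and}\quad
D(u,n)-D(v,n+\tau)\le r_e
\]
for all $e=(u,v,\tau)\in E_0$ and $n,n+\tau\ge0$. We use ``slack'' and ``tight''
for all these inequalities. We write $D[n]\in\R^V$ for layer $n$ of $D$, and
$\|\cdot\|$ for the supremum norm.

We use the following theorem of Lemmens and Scheutzow~\cite{LS}. If
$X\subseteq\R^k$ and $F\colon X\to X$ satisfies $\|F(y)-F(y')\|\le\|y-y'\|$, then
every periodic point of $F$ has least period at most $3^k$.

\begin{lemma}\label{lem:periodic}
For every $K$-admissible $\tilde D$, there is an ultimately periodic
$K$-admissible $D$ with $D[0]=\tilde D[0]$ and $b\cdot D\ge b\cdot\tilde D$. If
$\tilde D$ has finitely many values, then $D$ can be chosen with values among them.
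\end{lemma}
\begin{proof}
The admissible functions with values in a given finite set are the infinite walks
of a finite graph. Lemma~\ref{lem:walk} then gives the second claim: follow
$\tilde D$ up to time $n_0$, and continue along an ultimately periodic walk of
$\Gamma^*$.

For the first claim, consider the $K$-admissible functions on the layers from $n$
on, with prescribed layer $n$. They form a compact set in the product topology,
closed under pointwise minimum and maximum. Since
$\min(D,D')+\max(D,D')=D+D'$, the same holds for the maximisers of $b\cdot D$. If
there are any, there is thus a least one. We call it \emph{$K$-extremal from $n$}.
It is also $K$-extremal from every later layer.

\smallskip\noindent\emph{Step 1. Let $D$ be $K_1$-extremal and $D'$ be
$K_2$-extremal from $n$. If $|K_1-K_2|\le\eta$ and $\|D[n]-D'[n]\|\le\eta$, then
$|D-D'|\le\eta$ on all later layers.}

The functions $\min(D,D'+\eta)$ and $\max(D-\eta,D')$ are admissible competitors of
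$D$ and $D'$, respectively. Their sum is $D+D'$, so both are maximisers. As $D$ is
least, $D\le D'+\eta$. The other inequality is symmetric.

\smallskip\noindent\emph{Step 2. An extremal $D$ with finitely many values
ultimately has period $P_0=(3^{|V|})!$.}

Let $\lambda>0$ be smaller than all positive slacks of $D$. Apply
Lemma~\ref{lem:walk} to the admissible functions whose values differ from a value
of $D$ by $0$ or $\pm\lambda$. For all large $n$, the sequence $D[n],D[n+1],\dots$
is the pointwise least walk of $\Gamma^*$ from $D[n]$. So $D[n+1]=F(D[n])$ for a
map $F$ independent of $n$, and $D$ is ultimately periodic.

For the same reason, each shift $D'[i]=D[i+m]$ is the least optimal walk from
$D'[n]$ at time $n$, for all these $n$. We show that $D'$ is extremal from $n$. Let
$D'+H$ be any admissible competitor, so that $H[n]=0$. For $h>0$, put
$U_h=\{H>h\}$ and $U'_h=\{H<-h\}$. The inequalities that are tight for $D'$ read
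$H(w)\le H(w')$, $H(w)\le0$ or $H(w)\ge0$. Hence $D'+\lambda\mathbf 1_{U_h}$ and
$D'-\lambda\mathbf 1_{U'_h}$ are admissible, and are walks of our finite graph. It
follows that $b(U_h)\le0$, and that $b(U'_h)>0$ unless $U'_h$ is empty. Therefore
\[
b\cdot H=\int_0^\infty\bigl(b(U_h)-b(U'_h)\bigr)\,dh\le0,
\]
strictly unless $H\ge0$. So $D'$ is extremal.

Step~1, applied to $D$ and its shifts, shows that $F$ does not increase distances
on the periodic orbit. The period is at most $3^{|V|}$ by~\cite{LS}.

\smallskip\noindent\emph{Step 3. For every periodic $K_1$-admissible $C$, there is
$\eta>0$ with the following property. If $D$ is $K_2$-extremal from $n$,
$|K_1-K_2|\le\eta$, and $|D-C|\le\eta$ from layer $n$ on, then $D$ has finitely
many values.}

Choose $\eta$ such that all positive slacks of $C$ exceed $3\eta$. The
corresponding slacks of $D$ exceed $\eta$. With $H=D-C$, the remaining inequalities
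read
\[
H(w)\le H(w'),\qquad H(w)\le K_2-K_1,\qquad\text{or}\qquad H(w)\ge K_1-K_2.
\]
Let $\Sigma$ consist of $\pm(K_2-K_1)$ and the entries of $H[n]$. Let $\phi(y)$ be
the distance from $y$ to $\Sigma$. For small $\lambda>0$, the maps
$y\mapsto y\pm\lambda\phi(y)$ are increasing and fix $\Sigma$. So both
$D\pm\lambda\phi(H)$ are admissible competitors of $D$ from layer $n$. Their
average is $D$, so both are maximisers. Since $D$ is least, $\phi(H)=0$. Thus $H$
takes its values in $\Sigma$ from layer $n$ on.

\smallskip\noindent\emph{Step 4. Continuation.}
For $t\in[0,1]$, the function $t\tilde D$ is $tK$-admissible, because $r_e\ge0$.
Let $D_t$ be $tK$-extremal from $0$ with $D_t[0]=t\tilde D[0]$. By Step~1,
$\|D_t-D_{t'}\|\le K|t-t'|$.

Let $J$ be the set of $t$ for which $D_t$ has finitely many values. It contains
$0$. Let $t$ be in its closure. By Step~2, $D_t$ is a uniform limit of functions
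that ultimately have period $P_0$. So $D_t[n]-C[n]\to0$ for some $C$ of period
$P_0$, and this $C$ is $tK$-admissible. By Step~3, $J$ contains a neighbourhood of
$t$ in $[0,1]$. Hence $J$ is open and closed, and $1\in J$. By Step~2, $D_1$ is as
required.
\qed
\end{proof}

A function $\pi$ on $V\times\N$ is \emph{quasi-polynomial} if, beyond some
threshold and for some period $P$, each $\pi(v,\cdot)$ is a polynomial on each
residue class modulo $P$. It is \emph{rational} if all its values are. Merging
layers does not affect these notions.

\begin{theorem}\label{th:dual}
For a tame pair of distributions, every network that has a flow has a
quasi-polynomial optimal potential. For rational costs it can be chosen rational,
and the minimum cost is a closed form. If the pair is also effective, this closed
form is computable.
\end{theorem}
\begin{proof}
Delete the unusable arcs, using Lemma~\ref{lem:usable}. Adding one polynomial to
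all $f_\ell$ and $h_\ell$ just translates the potentials at $\src$ and $\snk$. We
may thus assume that the costs are eventually non-negative. Make the network
stationary, and take $\pi^*$ and $\tilde D$, with $|\tilde D|\le K$, from
Lemmas~\ref{lem:stationary} and~\ref{lem:bounded}.

On each type, the slack of $\pi^*$ is eventually a non-negative polynomial. From
some layer $N$ on, it is either a constant $r_e\ge0$ or at least $2K$. Let $E_0$
consist of the types of the first kind; the others impose no condition on a
function bounded by $K$. Apply Lemma~\ref{lem:periodic} to the layers from $N$ on,
and replace $\tilde D$ there by the resulting $D$. We obtain a quasi-polynomial
potential whose value is no smaller. It is optimal by~\eqref{eq:weak}. For rational
costs it is rational, and then its value is a closed form.

The tight usable arcs of a quasi-polynomial potential form a network, since a
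polynomial is zero everywhere or only finitely often. By~\eqref{eq:weak}, the
potential is optimal iff this network has a flow. So we can enumerate the rational
quasi-polynomial functions and use Lemma~\ref{lem:usable} to recognise an optimal
potential among them.
\qed
\end{proof}

\subsection{Queries, Waiting Times and Constraints}

\begin{theorem}\label{th:main}
Let $\K$ be a \ptdl KB with two eventualities whose distributions form a tame pair.
\begin{enumerate}
\item If $\K$ is satisfiable, then the minimum and maximum over its models of a
rational combination $\sum_j\alpha_j\Pr[\varphi_j]$ are closed forms. For every
query $\varphi$ and integer $j\ge1$, the infimum and supremum of
$\mathbb E[T_\varphi^j]$ are closed forms or $\infty$.
\item If the pair is effective, then these bounds are computable, and it is
decidable whether $\K$ has a model satisfying a given constraint.
\end{enumerate}
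Both items apply to all standard distributions, which may be part of the input.
\end{theorem}
\begin{proof}
\emph{Probabilities.}
Let $\varphi_1,\dots,\varphi_m$ be the queries involved. For $\ell\in\{0,1\}^m$,
let $S_\ell$ be the set of pairs $(T_1,T_2)$ of worlds in which they have the truth
values $\ell$. It is regular by Lemma~\ref{lem:regular}. Every model induces a
plan. Conversely, a plan yields a model by choosing one world for each triple.

Let $G_0$ be the whole graph for these relations. For a network $G\subseteq G_0$,
let $Z(G)\subseteq\R^m$ be the set of expectations of $\ell$ under plans that use
only paths of $G$. It is compact and convex, and $Z(G_0)$ is the set of vectors
$(\Pr[\varphi_j])_j$ of models. For $\gamma\in\R^m$, let $c_\gamma$ be the cost
given by $f_\ell=\gamma\cdot\ell$ and $h_\ell=0$. Its minimum on $G$ is
$\min_{z\in Z(G)}\gamma\cdot z$. Theorem~\ref{th:dual} now gives the claims about
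bounds on probabilities.

\smallskip\noindent\emph{Waiting times.}
Let $t^-(k_1,k_2)$ and $t^+(k_1,k_2)$ be the infimum and supremum of $T_\varphi$
over the worlds with $(T_1,T_2)=(k_1,k_2)$, where such worlds exist. By
Lemma~\ref{lem:regular}, the sets where they are infinite and the graphs of their
finite parts are effectively regular.

In a deterministic automaton for such a graph, choose $P\ge1$ such that
$\emptyset^P$ and $\emptyset^{2P}$ act alike. If $(k_1,k_2,t)$ is accepted and $t$
is farther than $2P$ from each of $0,k_1,k_2$, then $(k_1,k_2,t-P)$ is accepted
too. This is impossible for the graph of a function. So the finite part splits into
finitely many regular pieces, on each of which $t$, $t-k_1$ or $t-k_2$ is constant.
On each piece, $t^j$ is a rational polynomial in $k_1$ or in $k_2$.

The infimum of $\mathbb E[T_\varphi^j]$ is $\infty$ if no plan is supported where
$t^-<\infty$. Otherwise it is the minimum cost for $(t^-)^j$. The supremum is
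$\infty$ if some plan gives positive mass to $t^+=\infty$. Otherwise it is the
maximum cost for $(t^+)^j$. Lemma~\ref{lem:usable} and Theorem~\ref{th:dual} cover
all these cases.

\smallskip\noindent\emph{Constraints.}
A constraint defines a finite union of sets $Q\subseteq\R^m$, each given by
rational linear equations and strict inequalities. It suffices to decide whether
$Z(G_0)\cap Q\ne\emptyset$. We give a semi-decision procedure for each answer,
using two facts.

First, by Tarski's quantifier elimination and (E2), we can decide first-order
sentences over the real field with basic numbers as parameters.

Second, suppose that $Z(G)\ne\emptyset$ and $\gamma\in\R^m$. Take a
quasi-polynomial optimal potential for $c_\gamma$, and let $G'$ be the network of
its tight usable arcs. Then $Z(G')$ is the face of $Z(G)$ on which $\gamma$ is
minimal. It has smaller dimension unless $\gamma$ is constant on $Z(G)$.

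For the positive answer, let $z$ be an extreme point of $Z(G)$. Unless
$Z(G)=\{z\}$, some $\gamma$ that is not constant on $Z(G)$ is minimal at $z$. By
induction on the dimension, every extreme point $z$ of $Z(G_0)$ has $Z(G)=\{z\}$
for some network $G\subseteq G_0$. Now enumerate all networks $G\subseteq G_0$ that
have a flow. For each, compute the minimum and maximum of every coordinate on
$Z(G)$, and list the point if $Z(G)$ is a singleton. The list lies in $Z(G_0)$ and
contains all its extreme points. A compact convex subset of $\R^m$ is the convex
hull of its extreme points. So $Z(G_0)$ meets $Q$ iff the convex hull of some
finite part of the list does, which we can test.

For the negative answer, we define \emph{refutations} of a network $G$ inductively.
If $G$ has no flow, it has the empty refutation. Otherwise, a refutation contains
$\gamma\in\R^m$ and a quasi-polynomial potential $\pi$ of $G$ for $c_\gamma$ such
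that either
\begin{enumerate}
\item[(a)] $\gamma\cdot y<b\cdot\pi$ for all $y\in Q$; or
\item[(b)] $\gamma\cdot y=b\cdot\pi$ for all $y\in Q$, and it also contains a
refutation of the network of tight usable arcs.
\end{enumerate}
By~\eqref{eq:weak}, a refutation implies $Z(G)\cap Q=\emptyset$.

Conversely, let $Z(G)$ and $Q$ be disjoint. We may assume that both are non-empty.
They can be properly separated: some $\gamma$, not constant on their union,
satisfies $\sup_Q\gamma\le\min_{Z(G)}\gamma$. Take $\pi$ from
Theorem~\ref{th:dual}. If (a) fails, then $\gamma$ attains its maximum $b\cdot\pi$
on $Q$. Since $Q$ is open in its affine hull, $\gamma$ is constant on $Q$, and
hence not on $Z(G)$. Then (b) holds by induction on the dimension.

Finally, enumerate the discrete data of a refutation: its sequence of networks, and
the threshold, period and degree of each potential. Lemma~\ref{lem:usable} tests
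these networks for flows and gives their usable arcs. The unknowns are finitely
many reals, namely the vectors $\gamma$ and the coefficients and initial values of
the potentials. Each $b\cdot\pi$ is linear in them, with closed forms as
coefficients. Beyond the threshold, we impose the sign conditions on the slack
polynomials for all \emph{real} arguments. This is sound, and it loses nothing once
the threshold is large enough. The existence of the unknowns is then a first-order
sentence, which we can decide.

The last statement of the theorem follows from Lemma~\ref{lem:standard}, whose
algorithms are uniform in the parameters.
\qed
\end{proof}

For standard distributions without a Poisson component, all finite bounds in
Theorem~\ref{th:main} are rational. With one, they can be transcendental.

\begin{example}
Take the empty ontology and the assertions $\dd_{\delta_1}A(a)$,
$\dd_{\delta_2}B(a)$, where $\delta_1(n)=2^{-n-1}$ and $\delta_2(n)=e^{-1}/n!$. We
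have $\delta_1(n)<\delta_2(n)$ exactly for $n=1,2$. The maximum of $\Pr[T_1=T_2]$
is thus $\sum_n\min(\delta_1(n),\delta_2(n))=\frac{11}8-\frac3{2e}$.
\end{example}

For concept assertions, the bound of two is only needed per individual. The proof
is in Appendix~\ref{app}.

\begin{corollary}\label{cor:many}
Satisfiability is decidable for KBs with any number of eventualities
$\nxt^n\dd_\delta A(a)$ with standard distributions, provided that no individual
occurs in more than two. One may add, for each individual $a$, a constraint that
uses only atoms $A(a)$ and $\exists R(a)$.
\end{corollary}

\begin{remark}
If oscillating distributions given by linear recurrences are allowed, then plain
satisfiability is already as hard as the Positivity Problem~\cite{OW}. Let $u_n$ be
an integer linear recurrence sequence, and $L\ge1$ an integer with
$|u_n|\le L^{n+1}$. Define $\delta_1,\delta_2$ by $\Pr[T_1>n]=2^{-n-1}$ and
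$\Pr[T_2>n]=2^{-n-1}(1+u_n/(4L^{n+1}))$. The KB with $C\sqsubseteq(\neg B)\U A$,
$C(a)$, $\dd_{\delta_1}A(a)$ and $\dd_{\delta_2}B(a)$ requires $T_1\le T_2$. It is
satisfiable iff $\Pr[T_1>n]\le\Pr[T_2>n]$ for all $n$, that is, iff all $u_n\ge0$.
\end{remark}

\section{Conclusions}

We have shown that \ptdl with two distribution eventualities admits exact
probabilistic reasoning for all standard distributions. Linear constraints on the
probabilities of ground LTL queries are decidable, and the tight bounds entailed by
a KB on probabilities and expected waiting times are computable. Both results
follow from the existence of quasi-polynomial optimal potentials, which requires
only finite moments and the absence of oscillation.

Our procedures search for certificates, and we obtain no complexity bound. Bounding
the threshold and period in Theorem~\ref{th:dual} is a natural next step. Another
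is to allow expected waiting times inside constraints. The network representation
is specific to two marginals, and we make no claim about three or more interacting
eventualities.

\appendix
\section{Regularity of Traces}\label{app}

The argument follows the idea of the translation of temporal \textsl{DL-Lite} into
LTL~\cite{cookbook}. We need to preserve the truth values of all ground atoms, over
the timeline $\N$. Fix the finite signature of the KB and the queries. The
\emph{history} of a domain element is the $\omega$-word listing its basic concepts
at each time. The \emph{trace} of an interpretation is the $\omega$-word listing
its true ground atoms. We use the effective closure properties of $\omega$-regular
languages~\cite{Thomas}.

\begin{proof}[of Lemma~\ref{lem:regular}]
Let $L$ be the set of $\omega$-words over sets of basic concepts other than $\bot$
such that:
\begin{itemize}
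\item all concept inclusions hold at all times;
\item for each inclusion $R_1\sqsubseteq R_2$, $\exists R_1$ implies $\exists R_2$
and $\exists R_1^-$ implies $\exists R_2^-$;
\item $\exists R$ is constant for each rigid role $R$, including inverses.
\end{itemize}
This language is $\omega$-regular, is closed under suffixes, and contains all
histories in models of the ontology.

Suppose that $\exists R$ occurs at position $n$ in some word of $L$, but
$\exists R^-$ occurs at position $n$ in none. By suffix closure, $\exists R^-$
occurs at no later position either. Remove from $L$ all words that contain
$\exists R$ at some position $\ge n$. This preserves the three properties just
stated. The step is effective, and for each $R$ the successive values of $n$
strictly decrease. So repeating it terminates. Let $L$ be the final language.

A word over sets of ground atoms is the trace of a model of the ontology and the
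ordinary assertions iff
\begin{enumerate}
\item[(i)] the history that it gives to each individual is in $L$;
\item[(ii)] its role atoms respect inverses, role inclusions and rigidity, and
$R(a,a')$ implies $\exists R(a)$; and
\item[(iii)] it satisfies the ordinary assertions.
\end{enumerate}
Necessity is clear. For sufficiency, take as domain the individuals together with
one new element for each word of $L$. Interpret concept names by the histories, and
roles between individuals by the given word. Put any other pair in $R$ at time $n$
iff the first history has $\exists R$ and the second has $\exists R^-$ at $n$. Role
inclusions and rigidity hold by the definition of $L$ and (ii). Since no further
removal is possible, every $\exists R$ in a history has a witness. So each element
has its intended history, and the concept inclusions hold.

The traces thus form an effectively $\omega$-regular language. The values $T_1$,
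$T_2$ and $T_\varphi$, and the truth of $\varphi$, are first-order definable over a
trace. Marking these values and projecting the trace away gives the required
relations.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:many}]
For each individual $a$, let $\K_a$ keep the ontology and all ordinary assertions,
but only the eventualities and the constraint of $a$. By Theorem~\ref{th:main}, it
suffices to show that the whole KB is satisfiable if every $\K_a$ is.

Given one world of each $\K_a$, form a word as follows. The concept atoms of $a$
are taken from the world of $\K_a$. A role atom holds at a given time iff it holds
then in all the chosen worlds. This word satisfies (i)--(iii), so it is a trace. By
the correspondence with plans, each $\K_a$ has a countable model. Sampling their
worlds independently and combining them in this way gives a model of the whole KB
and its constraints.
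\qed
\end{proof}

\end{document}
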